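# An Elementary Proof of the Universal Consistency of Regression Estimates Based on Hierarchical B-Splines

Claude

*Autonomous unpublished manuscript*

Kohler (1999) proved that truncated least squares estimates over data-dependent spline spaces are strongly universally consistent, both for univariate splines and for hierarchical B-splines. We derive the two theorems from one short argument. The error is first bounded at the sample points, where the estimate is an orthogonal projection. The bound is then carried over to the design distribution, using the fact that polynomials on a finite set are controlled by their values at a bounded number of its points.

The proof needs no Vapnik–Chervonenkis theory, no covering numbers and no multilevel quasi-interpolant. It also weakens the hypotheses: the fourth power of the truncation level is replaced by its square, and a second growth condition is dropped.

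*Key words and phrases:* data-dependent partitions; hierarchical B-splines; least squares; sample compression; universal consistency.

## 1. INTRODUCTION

Consider a random pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $EY^2<\infty$, and independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of it. The task is to estimate $m(x)=E(Y\mid X=x)$ from the first $n$ copies. We write $\mu$ for the law of $X$, $\|\cdot\|$ for the norm of $L_2(\mu)$, and $\mu_n$ for the empirical measure of $X_1,\dots,X_n$. Estimates $m_n$ are **strongly consistent** if $\|m_n-m\|\to0$ a.s. They are **strongly universally consistent** if this holds for every distribution with $EY^2<\infty$.

Let $\mathcal F_n$ be a finite-dimensional linear space of functions, which may depend on the whole sample. Take any

$$\tilde m_n\in\operatorname*{arg\,min}_{f\in\mathcal F_n}\ \sum_{i=1}^n|f(X_i)-Y_i|^2 \tag{1}$$

and put

$$m_n=T_{\beta_n}\tilde m_n,\qquad\text{where } T_\beta z=\max\{-\beta,\min\{z,\beta\}\}. \tag{2}$$

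The size of $\mathcal F_n$ will be limited by a number $K_n\in\mathbb N$. Our only requirement on the deterministic sequences $K_n$ and $\beta_n$ is

$$\beta_n\to\infty,\qquad \frac{K_n\beta_n^2\log n}{n}\to0. \tag{3}$$

Kohler (1999) assumes $\beta_n\to\infty$, $K_n\beta_n^4\log n/n\to0$, and $\beta_n^4/n^{1-\delta}\to0$ for some $\delta>0$. These conditions imply (3).

The reason why a short proof exists is the following. The usual argument compares empirical and true risks. These do not tend to zero, so the comparison has to be asymptotically exact. We compare the empirical and true distances from the estimate to a function close to $m$. The empirical distance can be made arbitrarily small, so a one-sided inequality with a large constant factor suffices. Such an inequality has an elementary proof (Lemma 2).

### 1.1. *Discussion of Related Work*

Kohler's proof adapts a criterion of Lugosi and Zeger (1995), which calls for a uniform law of large numbers. That law is obtained from four results: Pollard's exponential inequality, Haussler's bound on covering numbers, Dudley's bound on the VC dimension, and the covering bound of Nobel (1996) for piecewise defined functions. The hierarchical case also uses a multilevel quasi-interpolant due to Kraft. The book of Györfi, Kohler, Krzyżak and Walk (2002, Chapters 10, 13 and 14) treats the univariate case by the same empirical process method, and we know of no simpler published proof. Speleers and Manni (2016) simplified quasi-interpolation in hierarchical spaces. Here the B-splines of a single level are enough.

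The plan of bounding the empirical error first and then passing to $L_2(\mu)$ comes from Theorem 11.3 of Györfi *et al.* (2002). There the space may not depend on the responses, and the passage rests on covering numbers. Mourtada, Vaškevičius and Zhivotovskiy (2021) sharpen that theorem by a leave-one-out argument. Their bound holds in expectation, for a fixed space and the solution of minimal norm, so it does not yield the theorems considered here.

The individual devices below are known.

- Lemma 1 is the standard union bound of model selection; compare Donoho (1997) and Chatterjee and Goswami (2021).
- Lemma 2 uses the sample compression argument of Littlestone and Warmuth (see Floyd and Warmuth, 1995). It also uses a basis of maximal volume, familiar from Auerbach's lemma and from the barycentric spanners of Awerbuch and Kleinberg (2008). Bounding empirical second moments through level sets appears in Koltchinskii and Mendelson (2015), who rely on VC theory.
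- The Schoenberg-type approximant in Lemma 3, the count of long intervals in Section 5, and the idea of following a heavily populated cell through the levels in Section 6 all occur in Kohler (1999).

Our contribution is the combination in Lemma 2, which we have not seen elsewhere, and the resulting proof of the two theorems.

### 1.2. *Organization of the Paper*

Sections 2 and 3 state the univariate and the hierarchical theorem. Section 4 proves a consistency criterion, which is verified for the two kinds of splines in Sections 5 and 6. The Appendix records the refinement formula for B-splines and the classical probability results that are used.

## 2. UNIVARIATE SPLINES WITH DATA-DEPENDENT KNOTS

Fix a degree $M\in\mathbb N_0$. Given knots $u_{-M}\le\dots\le u_{K+M}$, let $B_{-M},\dots,B_{K-1}$ be the normalized B-splines of degree $M$, taken right-continuous on $\mathbb R$. Let $S_{\mathbf u,M}$ be their span. Each $B_j$ is a polynomial of degree at most $M$ on every interval $[u_{k-1},u_k)$. Moreover (de Boor, 1978),

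$$B_j\ge0,\qquad B_j=0\ \text{ outside } [u_j,u_{j+M+1}), \tag{4}$$

$$\sum_jB_j\le1\ \text{ on }\mathbb R,\qquad \sum_jB_j=1\ \text{ on }[u_0,u_K). \tag{5}$$

**THEOREM 1.** *Assume (3). Let $K\le K_n$ and the knots be chosen from the sample. For $L,\gamma>0$ put*

$$U_n=[-L,L]\cap\Big((-\infty,u_0)\ \cup\bigcup_{\substack{1\le k\le K\\ u_k-u_{k-M-1}>\gamma}}[u_{k-1},u_k)\ \cup\ [u_K,\infty)\Big).$$

*Suppose that for all $L,\gamma>0$*

$$\mu(U_n)\to0\ \text{ a.s.}\qquad\text{or}\qquad\mu_n(U_n)\to0\ \text{ a.s.} \tag{6}$$

*Then all estimates satisfying (1) and (2) with $\mathcal F_n=S_{\mathbf u,M}$ are strongly consistent. In particular, they are strongly universally consistent if (6) holds for every distribution.*

*Remark 1.* The alternatives in (6) are conditions (16) and (17) of Kohler (1999), so this contains his Theorem 1.

## 3. MULTIVARIATE SPLINES: HIERARCHICAL B-SPLINES

For each coordinate $k=1,\dots,d$ fix a degree $M_k\in\mathbb N_0$, an origin $a_k\in\mathbb R$ and a width $h_k>0$. Put $b_k=\max\{2,M_k\}$. The knots of *level* $l\in\mathbb N_0$ in coordinate $k$ are $a_k+ih_kb_k^{-l}$, $i\in\mathbb Z$.

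A *cell* of level $l$ is a product of intervals $[\cdot,\cdot)$ between consecutive knots of that level. For a cell $Q$, let $Q^*$ be the closed rectangle formed by $Q$ and its $3^d-1$ neighbours of the same level.

The *B-splines of level* $l$ are the tensor products of the univariate B-splines of degrees $M_1,\dots,M_d$ on these knots. They have three standard properties.

(I) They are nonnegative and sum to one on $\mathbb R^d$.

(II) Each vanishes outside a block of $(M_1+1)\times\dots\times(M_d+1)$ cells of level $l$, and its support is the closure of this block. On each of these cells it is a polynomial of degree at most $M_k$ in the $k$th variable.

(III) Each is a linear combination of B-splines of level $l+1$ whose supports lie in its own (Appendix A).

Let $\mathbf D=(D_l)$ be a decreasing sequence of bounded sets that is eventually empty. The *hierarchical spline space* $S_{\mathbf D}$ is spanned by the B-splines of level $l$ with support in $D_l$, for all $l\ge1$. We call such a B-spline *active* if its support is not contained in $D_{l+1}$.

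**THEOREM 2.** *Assume (3), and let $L_n,R_n,C_n,p_n$ be deterministic with $L_n\to-\infty$, $R_n\to\infty$, $C_n/n\to0$ and $p_n\to\infty$. From the sample choose $p\in\mathbb N$ and sets*

$$[L_n,R_n]^d=D_0\supseteq D_1\supseteq\dots\supseteq D_p\supseteq D_{p+1}=D_{p+2}=\dots=\emptyset \tag{7}$$

*such that*

$$\text{there are at most } K_n \text{ active B-splines} \tag{8}$$

*and such that every cell $Q$ of level $l$, $0\le l<p_n$, satisfies*

$$Q^*\subseteq D_l\ \text{ and }\ \mu_n(Q)\ge C_n/n\quad\Longrightarrow\quad Q^*\subseteq D_{l+1}. \tag{9}$$

*Then all estimates satisfying (1) and (2) with $\mathcal F_n=S_{\mathbf D}$ are strongly universally consistent.*

*Remark 2.* This contains Theorem 2 of Kohler (1999), which is written for $d=2$. Conditions (7) and (8) are his (28) and (30). His (31) is (9) with $\mu_n(\overline Q)$ in place of $\mu_n(Q)$, and therefore implies (9). His condition (29), that each $D_l$ is a union of supports, is not needed.

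## 4. PRELIMINARIES TO THE PROOFS

A *rectangle* is a product of $d$ intervals of any type, bounded or not. A *partition* $\pi$ always means a partition of $\mathbb R^d$ into finitely many nonempty rectangles, and $|\pi|$ is their number.

Let $\mathcal G$ be the space of polynomials of degree at most $M$ in each variable. Its dimension is $r=(M+1)^d$. Let $\mathcal G\circ\pi$ be the space of functions that agree with an element of $\mathcal G$ on each $A\in\pi$.

We give $\mathbb R^n$ the inner product $\langle v,w\rangle_n=\frac1n\sum_i v_iw_i$ and the corresponding norm $\|\cdot\|_n$. In such expressions a function $f$ stands for the vector $(f(X_1),\dots,f(X_n))$. For a linear space $\mathcal F$ of functions, $\Pi_{\mathcal F}$ is the orthogonal projection of $\mathbb R^n$ onto the vectors of its elements.

A *sample rectangle* is a product of open intervals in which each endpoint of the $k$th interval is either infinite or the $k$th coordinate of one of $X_1,\dots,X_n$. It is specified by $2d$ labels in $\{0,1,\dots,n\}$, where $0$ stands for an infinite endpoint. We will use that

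$$\text{every nonempty rectangle lies in a sample rectangle containing the same } X_i. \tag{10}$$

To see this, extend each side in both directions up to, but not including, the nearest sample coordinate outside it, or to infinity if there is none.

The first lemma says that piecewise polynomials fit only a small part of bounded noise.

**LEMMA 1.** *Let $(X_i,\xi_i)$ be i.i.d. with $|\xi_i|\le\kappa$ and $E(\xi_i\mid X_i)=0$, and write $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$. Almost surely, for all large $n$, every partition $\pi$ satisfies*

$$\|\Pi_{\mathcal G\circ\pi}\boldsymbol\xi\|_n^2\le(4d+4)\,r\kappa^2\,\frac{|\pi|\log n}{n}.$$

*Proof of Lemma 1.* Condition on $X_1,\dots,X_n$. For each sample rectangle $R$, the vectors $g1_R$ with $g\in\mathcal G$ form a subspace of $\mathbb R^n$ of dimension at most $r$. Choose an orthonormal basis of it, say by applying Gram–Schmidt to the monomials. By Hoeffding's inequality, each basis vector $e$ satisfies

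$$\langle\boldsymbol\xi,e\rangle_n^2\le(4d+4)\kappa^2\,\frac{\log n}{n}$$

except with probability at most $2n^{-2d-2}$. There are at most $r(n+1)^{2d}$ basis vectors in total. By the Borel–Cantelli lemma, almost surely they all satisfy this bound for large $n$.

By (10), each $A\in\pi$ gives the same subspace as some sample rectangle. Disjoint rectangles give orthogonal subspaces. Hence the range of $\Pi_{\mathcal G\circ\pi}$ has an orthonormal basis consisting of at most $r|\pi|$ of the vectors $e$. Summing over them proves the lemma. ∎

The second lemma passes from $\mu_n$ to $\mu$.

**LEMMA 2.** *Put $s=2d+r$ and $\delta_n=(2s+4)\log n/n$. Almost surely, for all large $n$, every partition $\pi$, every $f\in\mathcal G\circ\pi$ and every $\beta>0$ satisfy*

$$\int\min\{f^2,\beta^2\}\,d\mu\le2r^2\|f\|_n^2+\beta^2|\pi|\,\delta_n.$$

*Proof of Lemma 2. Step 1: Sets determined by few sample points.* For $Z\subseteq\{1,\dots,n\}$ with $|Z|\le r$ define

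$$H_Z=\Big\{x\in\mathbb R^d:\ |g(x)|\le\sum_{j\in Z}|g(X_j)|\ \text{ for all }g\in\mathcal G\Big\}.$$

The defining condition is closed in $(x,(X_j)_{j\in Z})$, hence measurable. We claim that almost surely, for all large $n$,

$$\mu(W)\le2\mu_n(W)+\delta_n \tag{11}$$

for all sets $W=R\setminus H_Z$ with $R$ a sample rectangle.

Fix $Z$ and the labels of $R$. Then $W$ is determined by $(X_j)_{j\in J}$ for a fixed set $J$ of at most $s$ indices. Given these points, the other $X_i$ fall into $W$ independently, each with probability $\mu(W)$. Since $1-e^{-1}\ge\frac12$,

$$E\big(e^{-n\mu_n(W)}\mid (X_j)_{j\in J}\big)\le\big(1-\mu(W)/2\big)^{n-|J|}\le e^{s/2}e^{-n\mu(W)/2}.$$

Thus $E\exp\{n\mu(W)/2-n\mu_n(W)\}\le e^{s/2}$. By Markov's inequality, (11) fails with probability at most $e^{s/2}n^{-s-2}$. There are at most $(n+1)^s$ choices of $Z$ and the labels, so the Borel–Cantelli lemma gives the claim. The rest of the proof is deterministic and assumes (11).

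*Step 2: Level sets of polynomials.* Let $g\in\mathcal G$ and $t>0$, and put $I=\{i\le n:|g(X_i)|\le t\}$. We find $Z\subseteq I$ with $|Z|\le r$ such that

$$\{X_i:i\in I\}\subseteq H_Z\subseteq\{|g|\le rt\}. \tag{12}$$

The second inclusion holds for every such $Z$, by the definition of $H_Z$. If $I=\emptyset$, take $Z=\emptyset$.

Otherwise let $v(x)\in\mathbb R^r$ be the vector of the monomials in $\mathcal G$. Among the vectors $v(X_i)$, $i\in I$, choose a basis $(v(X_j))_{j\in Z}$ of their span whose parallelepiped has maximal volume in that span. For $i\in I$ write

$$v(X_i)=\sum_{j\in Z}\lambda_jv(X_j).$$

Replacing $v(X_j)$ by $v(X_i)$ multiplies the volume by $|\lambda_j|$, so $|\lambda_j|\le1$. Every element of $\mathcal G$ is a linear function of $v(x)$. Therefore $X_i\in H_Z$, which proves (12).

*Step 3: Integration.* Let $A\in\pi$, let $f=g\in\mathcal G$ on $A$, and let $t>0$. Take $R\supseteq A$ from (10) and $Z$ from (12). The set $W=R\setminus H_Z$ contains $A\cap\{|f|>rt\}$, and every sample point in $W$ lies in $A\cap\{|f|>t\}$. So (11) gives

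$$\mu(A\cap\{|f|>rt\})\le2\mu_n(A\cap\{|f|>t\})+\delta_n.$$

Summing over $A\in\pi$ and putting $y=r^2t^2$, we obtain

$$\mu(f^2>y)\le2\mu_n(r^2f^2>y)+|\pi|\delta_n\qquad(y>0).$$

Integration over $0<y<\beta^2$ finishes the proof. ∎

Both lemmas hold for all partitions at once, so they apply to partitions chosen from the data in any way. They lead to the following criterion.

**LEMMA 3.** *Assume (3) and the following two conditions.*

(a) *$\mathcal F_n\subseteq\mathcal G\circ\pi_n$ for a data-dependent partition with $|\pi_n|\le cK_n$, where $c$ is a constant.*

(b) *For all $L,\gamma>0$ there are finitely many functions $B_j\in\mathcal F_n$ and points $t_j\in\mathbb R^d$, depending on $n$ and the sample, with $B_j\ge0$ and $\sum_jB_j\le1$, such that the set*

$$V_n=\Big\{x\in[-L,L]^d:\ \sum_{j:\,|x-t_j|\le\gamma}B_j(x)<1\Big\}$$

*satisfies $\mu_n(V_n)\to0$ a.s.*

*Then all estimates satisfying (1) and (2) are strongly consistent.*

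*Proof of Lemma 3.* Write $\Pi=\Pi_{\mathcal F_n}$.

*Step 1: Approximation.* Let $f$ be continuous with compact support, and let $\omega$ be its modulus of continuity. The function $f_n=\sum_jf(t_j)B_j$ lies in $\mathcal F_n$ and is bounded by $\|f\|_\infty$. For $x\in[-L,L]^d\setminus V_n$, the value $f_n(x)$ is a convex combination of values $f(t_j)$ with $|x-t_j|\le\gamma$. Hence

$$\|\Pi f-f\|_n^2\le\|f_n-f\|_n^2\le\omega(\gamma)^2+4\|f\|_\infty^2\big(\mu_n(V_n)+\mu_n(\mathbb R^d\setminus[-L,L]^d)\big).$$

Let $n\to\infty$, and then let $L=1/\gamma\to\infty$ through the integers. This gives

$$\|\Pi f-f\|_n\to0\quad\text{a.s.} \tag{13}$$

*Step 2: The error at the sample points.* Given $\varepsilon>0$, choose such an $f$ and a number $\tau>0$ with

$$\|m-f\|^2+E(Y-T_\tau Y)^2\le\varepsilon^2.$$

Decompose $Y=f(X)+\xi+\rho$, where $\xi=T_\tau Y-E(T_\tau Y\mid X)$. Then $|\xi|\le2\tau$ and $E(\xi\mid X)=0$. The remainder

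$$\rho=(m-f)(X)+\big[(Y-T_\tau Y)-E(Y-T_\tau Y\mid X)\big]$$

is a sum of two orthogonal terms, so $E\rho^2\le\varepsilon^2$.

Decompose each $Y_i$ in the same way, obtaining vectors $\boldsymbol\xi,\boldsymbol\rho\in\mathbb R^n$. By (1), the vector of $\tilde m_n$ is $\Pi(Y_1,\dots,Y_n)=\Pi f+\Pi\boldsymbol\xi+\Pi\boldsymbol\rho$. With (a) this yields

$$\|\tilde m_n-f\|_n\le\|\Pi f-f\|_n+\|\Pi_{\mathcal G\circ\pi_n}\boldsymbol\xi\|_n+\|\boldsymbol\rho\|_n.$$

Almost surely, the first term tends to zero by (13), and the second by Lemma 1 and (3). The strong law of large numbers applies to the third. Therefore

$$\limsup_{n\to\infty}\|\tilde m_n-f\|_n\le\varepsilon\quad\text{a.s.} \tag{14}$$

*Step 3: The error in $L_2(\mu)$.* Since $f$ is uniformly continuous with compact support, there are a fixed partition $\sigma$ and a function $\psi$, constant on each of its members, with $\|f-\psi\|_\infty\le\varepsilon$. Then $\tilde m_n-\psi\in\mathcal G\circ\pi_n'$, where the common refinement $\pi_n'$ of $\pi_n$ and $\sigma$ has at most $c|\sigma|K_n$ members.

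Once $\beta_n\ge\|\psi\|_\infty$, we have $|m_n-\psi|\le\min\{|\tilde m_n-\psi|,2\beta_n\}$. By Lemma 2, almost surely for large $n$,

$$\|m_n-\psi\|^2\le2r^2\|\tilde m_n-\psi\|_n^2+4c|\sigma|\,K_n\beta_n^2\delta_n.$$

By (14) and (3), the upper limit of the right side is at most $8r^2\varepsilon^2$. Since $\|\psi-m\|\le2\varepsilon$, it follows that

$$\limsup_{n\to\infty}\|m_n-m\|\le(3r+2)\varepsilon\quad\text{a.s.}$$

Now let $\varepsilon\to0$ along a sequence. ∎

## 5. PROOF OF THEOREM 1

We check the two conditions of Lemma 3.

*Proof of* (a). The knots cut $\mathbb R$ into at most $K+2M+2\le(2M+3)K_n$ intervals. On each of them, every function in $S_{\mathbf u,M}$ is a polynomial of degree at most $M$.

*Proof of* (b). Take the B-splines $B_j$ and the points $t_j=u_j$. Let $x\in[-L,L]\setminus U_n$. Then $x\in[u_{k-1},u_k)$ for some $1\le k\le K$ with $u_k-u_{k-M-1}\le\gamma$. If $B_j(x)\ne0$, then (4) gives $u_j\le x<u_{j+M+1}$. Thus $j\ge k-M-1$, and so $0\le x-u_j\le\gamma$. By (5), $x\notin V_n$. Hence $V_n\subseteq U_n$, and it remains to show that $\mu_n(U_n)\to0$ a.s.

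For $k$ in a fixed residue class modulo $M+1$, the intervals $[u_{k-M-1},u_k)$ are disjoint. At most $2L/\gamma+2$ of them are longer than $\gamma$ and meet $[-L,L]$. Therefore $U_n$ is a disjoint union of at most $(M+1)(2L/\gamma+2)+2$ intervals. This bound does not depend on $n$, so the Glivenko–Cantelli theorem gives $\mu_n(U_n)-\mu(U_n)\to0$ a.s. Either alternative in (6) now implies $\mu_n(U_n)\to0$ a.s. ∎

## 6. PROOF OF THEOREM 2

We check the two conditions of Lemma 3 with $M=\max_kM_k$, for an arbitrary distribution of $(X,Y)$ with $EY^2<\infty$.

*Proof of* (a). The active B-splines span $S_{\mathbf D}$. Indeed, a generator of level $l$ that is not active has its support in $D_{l+1}$. By (III) it is a combination of generators of level $l+1$. All generators of level $p$ are active, so downward induction applies.

List the cells in the blocks of the active B-splines in order of nondecreasing level. By (II) and (8), the list has at most $rK_n$ entries. Start from the partition $\{\mathbb R^d\}$ and treat the listed cells in turn, as follows.

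When a cell $Q$ of level $l$ is reached, every current rectangle is a union of cells of level $l$, because all earlier cuts were made at knots of level at most $l$. So $Q$ lies in one current rectangle. Cut that rectangle along the hyperplanes bounding $Q$ into at most $3^d$ half-open rectangles, one of which is $Q$.

The final partition $\pi_n$ has at most $3^drK_n$ members, and every listed cell is a union of members. By (II), each active B-spline lies in $\mathcal G\circ\pi_n$. Hence $S_{\mathbf D}\subseteq\mathcal G\circ\pi_n$.

*Proof of* (b). Given $L,\gamma>0$, fix $q\in\mathbb N_0$ such that the supports of level $q+1$ have diameter at most $\gamma$. Let the $B_j$ be the B-splines of level $q+1$ with support in $D_{q+1}$, and choose $t_j\in\operatorname{supp}B_j$. These functions lie in $S_{\mathbf D}$, are nonnegative, and have sum at most one.

Let $n$ be so large that $p_n>q$ and that $Q^*\subseteq D_0$ for every cell $Q$ of level $0$ meeting $[-L,L]^d$. For $x\in[-L,L]^d$, let $Q_l$ be the cell of level $l$ containing $x$. Both $Q_l$ and $Q_l^*$ decrease with $l$.

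Suppose that $\mu_n(Q_q)\ge C_n/n$. Then $\mu_n(Q_l)\ge C_n/n$ for all $l\le q$. Starting from $Q_0^*\subseteq D_0$, condition (9) gives successively

$$Q_{l+1}^*\subseteq Q_l^*\subseteq D_{l+1}\qquad(l=0,\dots,q).$$

Consider a B-spline of level $q+1$ that does not vanish at $x$. By (II), its support extends beyond $Q_{q+1}$ by at most $M_k$ cells of level $q+1$ on either side in coordinate $k$. Since $M_k\le b_k$, this is at most the width of one cell of level $q$. The support therefore lies in $Q_q^*\subseteq D_{q+1}$. So the B-spline is one of the $B_j$, and $|x-t_j|\le\gamma$. By (I), $x\notin V_n$.

Thus $V_n$ is covered by cells of level $q$ that meet $[-L,L]^d$ and have empirical measure less than $C_n/n$. The number $N$ of all cells of level $q$ meeting $[-L,L]^d$ does not depend on $n$. Hence $\mu_n(V_n)\le NC_n/n\to0$. ∎

## APPENDIX

### A. The Refinement Property

The B-spline $\varphi$ of degree $M$ with knots $0,1,\dots,M+1$ is the convolution of $M+1$ copies of $1_{[0,1)}$. For an integer $b\ge2$ we have $1_{[0,1)}(x)=\sum_{i=0}^{b-1}1_{[0,1)}(bx-i)$, and therefore

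$$\varphi(x)=b^{-M}\sum_{i_0,\dots,i_M=0}^{b-1}\varphi(bx-i_0-\dots-i_M).$$

All terms are nonnegative, so their supports lie in that of $\varphi$. Translating, rescaling and taking tensor products gives (III).

### B. Two Classical Results from Probability

Besides Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers, we have used the following.

*Hoeffding's inequality* (Hoeffding, 1963). If $\zeta_1,\dots,\zeta_n$ are independent with $E\zeta_i=0$ and $|\zeta_i|\le c_i$, then for $t>0$

$$P\Big(\Big|\sum_i\zeta_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ic_i^2}\Big).$$

In Lemma 1 it is applied conditionally to $\zeta_i=\xi_ie_i/n$, with $\sum_ic_i^2=\kappa^2/n$.

*The Glivenko–Cantelli theorem.* For $d=1$, the supremum of $|\mu_n(I)-\mu(I)|$ over all intervals $I$ tends to zero almost surely.
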